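# Safe Forecast Horizons with Limited Memory

Claude

*Autonomous unpublished manuscript*

*The exact order of the memory–horizon tradeoff in the stationary lag family*

Preprint, January 2027

## Abstract

Mesawi (2026) determined how far ahead a forecast can be safely approved when the data are either fair bits or noisy copies at an unknown lag. The rules in that paper keep the whole record. I ask how much of it must be remembered. For biases $b_\ell=\ell^{-\gamma}/8$ and a regular budget of $S_n\ge n^\varepsilon$ bits, the optimal safe horizon under independence has order

$$\min\Big\{n^{2\gamma},\ \frac{n}{\log n},\ \Big(\frac{nS_n}{\log n}\Big)^{2\gamma/(1+2\gamma)}\Big\}.$$

The bounds match up to constants. The least memory that preserves the unrestricted order is $n^{2\gamma}\log n$ for $\gamma<1/2$ and $(n/\log n)^{1/(2\gamma)}$ for $\gamma\ge1/2$. It is always sublinear and peaks at the critical exponent. Logarithmic memory already gives horizons of order $n^{2\gamma/(1+2\gamma)}$. The same arguments give the exact order of the sample size needed to detect an unknown lag in a stream. The construction correlates block majorities. The converse uses a polynomial improvement of the level-$k$ inequality for laws with small one-dimensional projections.

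## 1 The memory question and its scope

To approve a long forecast of independence, one must first rule out remote dependence. The evidence against a lag consists of comparisons between distant observations, and every lag needs its own comparisons. A forecaster with a small state can keep neither the old observations nor a count for each lag. This note measures the resulting loss of horizon.

The setting is the lag family of Mesawi (2026). With full access to the record and biases $\ell^{-\gamma}/8$, that paper obtains the order $\min\{n^{2\gamma},n/\log n\}$. Its computed certificate rereads all $n$ observations at date $n$. Here the forecast and its approval must both come from one $S_n$-bit state. Theorem 2 gives the optimal order for every $\gamma>0$ and every regular budget. For example, at $\gamma=1$, logarithmic memory supports order $n^{2/3}$. Memory of order $\sqrt{n/\log n}$ is necessary and sufficient for the full order $n/\log n$.

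Feng and Meng (2026) study the memory cost of window counts for the same source with one known lag. Hadar et al. (2019) determine the communication cost of estimating an aligned correlation. Dagan and Shamir (2018) prove memory–sample tradeoffs, tight up to logarithms, for an unknown correlation in independent samples. The present problem combines an unknown alignment with dependent observations, and the answer includes the logarithm. Section 4 states the consequence for testing. Section 5 compares these works and lists what remains open. Appendix A proves the noise inequality.

## 2 The lag family and the memory premise

Write $s_t=2X_t-1$ for the sign of the bit $X_t$. Logarithms are natural unless a base is shown. The letter $C$ denotes an absolute constant that may change between uses.

Fix biases $0<b_\ell\le1/8$. The law $P_0$ makes the signs independent and fair. The law $P_\ell$ places independent stationary two-state chains on the residue classes modulo $\ell$, with

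$$\mathbb E_\ell[s_t\mid s_{t-1},s_{t-2},\dots]=2b_\ell s_{t-\ell}.$$

Any $\ell$ consecutive signs are therefore uniform under $P_\ell$. The proofs use the stationary extension to unobserved dates $t\le0$.

Let $P_{i,h,H}$ be the law of the next $H$ bits under $P_i$ after a history $h$ of length $n$. Three estimates come from Mesawi (2026, equation (15), Lemma 7 with the proof of Proposition 6, and equation (29)). The first two are

$$d_{\rm TV}(P_{\ell,h,H},P_{0,h,H})\le\sqrt{2H}\,b_\ell\qquad(\ell\ge1),\tag{1}$$

$$d_{\rm TV}(P_{\ell,h,H},P_{0,h,H})\ge1-e^{-Hb_\ell^2/2}\qquad(1\le\ell\le n).\tag{2}$$

For the third, suppose that changing one bit moves $F(X_{1:n})$ by at most $c$. Then, for every $i\ge0$,

$$P_i\{|F-\mathbb E_iF|\ge u\}\le2\exp\{-9u^2/(8nc^2)\}.\tag{3}$$

**Definition 1 (Machine).** A machine with budget $(S_n)$ has a fixed initial state and later states

$$M_n=\varphi_n(M_{n-1},X_n,U)\in\{0,1\}^{S_n}.$$

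The seed $U$ is independent of the data, and its law does not depend on the candidate. At date $n$, the machine outputs a probability for the next bit and an integer horizon $H_n\ge0$. Both are functions of $(n,M_n,U)$.

The date and the seed are free, and the maps are arbitrary. Multiplying the one-step forecasts along each continuation gives a coherent predictor $R$. Its block law $R_{h,H}$ is determined by $(n,M_n,U)$. Put $d_i(h,H)=d_{\rm TV}(P_{i,h,H},R_{h,H})$ and $d_i(h,0)=0$. This distance is nondecreasing in $H$.

Fix $0<\tau,\alpha<1$. The following requirements are those of Mesawi (2026).

- *Simultaneous safety:* $P_i\{d_i(X_{1:n},H_n)>\tau\text{ for some }n\}\le\alpha$ for every $i$.
- *Fixed-date safety:* $P_i\{d_i(X_{1:n},H_n)>\tau\}\le\alpha$ for every $i$ and $n$.
- *Strong merging under $P_i$:* $\sup_H d_i(X_{1:n},H)\to0$ almost surely under $P_i$.

Call a budget *regular* if it is nondecreasing, $S_{2n}=O(S_n)$, and $S_n\ge n^\varepsilon$ eventually for some $\varepsilon>0$.

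## 3 The exact memory–horizon tradeoff

For $n\ge3$, put

$$\psi_n=\min\Big\{n^{2\gamma},\ \frac{n}{\log n},\ \Big(\frac{nS_n}{\log n}\Big)^{2\gamma/(1+2\gamma)}\Big\}.\tag{4}$$

**Theorem 2 (Memory–horizon tradeoff).** *Let $b_\ell=\ell^{-\gamma}/8$ with $\gamma>0$. Fix $0<\tau,\alpha<1$ and a regular budget. There are positive constants $c_*$ and $C_*$ with the following properties.*

*(a) Some machine without a seed has simultaneous safety and merges strongly under every candidate. Almost surely under $P_0$, it has $H_n\ge c_*\psi_n$ eventually. Almost surely under each $P_\ell$ with $\ell\ge1$, it has $H_n=n$ eventually.*

*(b) Every machine with fixed-date safety and strong merging under $P_0$ satisfies*

$$\limsup_{n\to\infty}P_0(H_n\ge C_*\psi_n)\le\alpha.$$

*In (a), the condition $S_n\ge n^\varepsilon$ can be weakened to $S_n\ge C_0\log n$ for an absolute constant $C_0$.*

Part (b) caps the probability of approval, as the unrestricted converse does. A machine can use its seed to approve anything on an event of small probability, so no almost-sure cap holds.

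**Corollary 3 (Least memory for the unrestricted order).** *In the setting of Theorem 2, put*

$$S_n^*=\begin{cases}n^{2\gamma}\log n,&0<\gamma<1/2,\\ (n/\log n)^{1/(2\gamma)},&\gamma\ge1/2.\end{cases}$$

*A machine as in (b) can have $H_n\ge c\min\{n^{2\gamma},n/\log n\}$ eventually $P_0$-almost surely, for some $c>0$, exactly when $\liminf S_n/S_n^*>0$.*

*Proof.* For large $n$, the third term of (4) divided by the smaller of the other two equals $(S_n/S_n^*)^{2\gamma/(1+2\gamma)}$. If this ratio stays away from zero, apply (a). Otherwise the stated growth would give $P_0(H_n\ge C_*\psi_n)\to1$ along a subsequence, contrary to (b). □

### 3.1 Necessity: nearly identical states and separated futures

Let $\mu$ be uniform on $\{-1,1\}^L$. Norms of functions on the cube refer to $\mu$, and $|v|$ is Euclidean length. A *$\rho$-noisy copy* of $x$ has independent sign coordinates with means $\rho x_t$. Write $T_\rho$ for the corresponding operator on functions and laws. It multiplies the degree-$k$ Fourier part by $\rho^k$. Bonami's inequality states that

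$$\|T_\rho f\|_2\le\|f\|_{1+\rho^2}\tag{5}$$

(O'Donnell, 2014, Chapter 9). For a law $\nu$ on the cube, define

$$a(\nu)=\max_{|v|=1}\mathbb E_\nu|\langle v,x\rangle|.$$

**Lemma 4 (Noise and small projections).** *Let $\nu$ have density $f$ with $\|f\|_2\le e^\kappa$ for an integer $\kappa\ge1$. For $0\le\rho\le1/4$,*

$$D_{\rm KL}(T_\rho\nu\,\|\,\mu)\le\|T_\rho f\|_2^2-1\le\frac{\sqrt{1+a(\nu)}}{\kappa^{1/4}}\big(e^{C\rho^2\kappa}-1\big).$$

Appendix A contains the proof. The usual level-$k$ inequality gives this bound without the prefactor. In the next proof, averaging over lags makes $a(\nu)$ small. The prefactor then offsets an exponent of order $\log\kappa$, which produces the logarithm in (4).

**Proposition 5 (Indistinguishable states).** *Let $L\ge1$ and $n\ge2L$. Suppose $2b_\ell\le\rho\le1/4$ for $L<\ell\le2L$, and let $Q$ be the uniform mixture of these $P_\ell$. Suppose a machine uses at most $S$ bits through date $n$, and put $\sigma=\min\{S,L\}+\log n$. The laws of $(M_n,U)$ under $Q$ and $P_0$ have total-variation distance at most*

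$$C\Big(\frac{\log n}{\sigma}\Big)^{1/8}\exp\Big(\frac{C\rho^2\sigma n}{L}\Big).\tag{6}$$

*Proof.* It suffices to treat each seed value. Pad all states to $S$ bits and freeze the state after date $n$. Cut the dates into $W=\lceil n/L\rceil$ blocks of length $L$. At the end of each block, with probability $n^{-2}$, replace the state by an independent uniform state. Under every candidate, this changes the final state's law by at most $1/n$.

Let $\Pi_i$ list the modified states at the first $i$ block ends. Given a block and the preceding state, every new state has probability in $[n^{-2}2^{-S},1]$. Under $P_0$, the density of the signs given $\Pi_i$ is proportional to a product of such probabilities, one for each block.

An interval of $L$ dates meets at most two blocks. Given $\Pi_i$ and all the other signs, its signs therefore have density at most

$$\min\{n^44^S,2^L\}\le e^{4\sigma}\tag{7}$$

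relative to $\mu$. By averaging, (7) also holds when fewer of the other signs are given.

*Likelihood moments.* Fix $L<\ell\le2L$. At date $iL$, split the latest $\ell$ signs into the oldest $L$, denoted $x^\ell$, and the rest, denoted $z$. Let $F_i^\ell$ be the likelihood ratio of $(\Pi_i,x^\ell,z)$ under $P_\ell$ against $P_0$. Uniformity of $\ell$ consecutive signs gives $F_0^\ell=1$.

Fix $(\Pi_i,z)$, regard $F=F_i^\ell$ as a function of $x^\ell$, and let $\theta$ be the conditional $P_0$-density of $x^\ell$. The next block $y$ is a $2b_\ell$-noisy copy of $x^\ell$ under $P_\ell$. Under $P_0$, it is uniform and independent of the past. The new state has the same conditional law in both cases, and the latest $\ell$ signs become $(z,y)$. Hence $F_{i+1}^\ell=T_{2b_\ell}(F\theta)(y)$.

By (5), (7), and monotonicity of norms under the probability measure $\theta\mu$,

$$\|T_{2b_\ell}(F\theta)\|_2\le\big(\mathbb E_\mu[F^{1+\rho^2}\theta^{1+\rho^2}]\big)^{1/(1+\rho^2)}\le e^{4\rho^2\sigma}\big(\mathbb E_\mu[F^2\theta]\big)^{1/2}.$$

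Square, average over $(\Pi_i,z)$, and iterate. This gives

$$\mathbb E_0(F_i^\ell)^2\le K^2\quad(i\le W),\qquad K=e^{4\rho^2\sigma W}.\tag{8}$$

*The next block under the mixture.* Realize $Q$ by drawing a uniform lag $J$. Let $\tilde x$ be a $(2b_J/\rho)$-noisy copy of $x^J$. Let $\nu$ be its $Q$-law given $\Pi_i$, with density $f$. Given $\Pi_i$, the next block has law $T_\rho\nu$.

Write $D_i$ for the relative entropy of $\Pi_i$ under $Q$ against $P_0$, so that $D_0=0$. The chain rule and data processing give

$$D_{i+1}\le D_i+\mathbb E_QD_{\rm KL}(T_\rho\nu\,\|\,\mu).\tag{9}$$

It remains to control the two quantities in Lemma 4.

*Density.* Let $Z$ be the likelihood ratio of $\Pi_i$ under $Q$ against $P_0$. Put $\bar F^\ell=\mathbb E_0[F_i^\ell\mid\Pi_i,x^\ell]$, and let $\theta^\ell$ be the $P_0$-density of $x^\ell$ given $\Pi_i$. Then

$$Zf=\frac1L\sum_\ell T_{2b_\ell/\rho}(\bar F^\ell\theta^\ell),\qquad\|\bar F^\ell\theta^\ell\|_2^2\le e^{4\sigma}\,\mathbb E_0[(\bar F^\ell)^2\mid\Pi_i].$$

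Noise contracts the norm, so (8) gives $\mathbb E_Q\|f\|_2=\mathbb E_0\|Zf\|_2\le e^{2\sigma}K$. With $\kappa=\lceil4\sigma\rceil$, Markov's inequality yields

$$Q\{\|f\|_2>e^\kappa\}\le K/n^2.\tag{10}$$

*Projections.* Let $\mathsf X$ be the $L\times L$ matrix with rows $x^\ell$. Under $P_0$, it is a Toeplitz matrix formed from $2L-1$ independent signs. It is a submatrix of a circulant whose eigenvalues are $2L-1$ sums of these signs with coefficients of modulus one. Hoeffding's inequality and a union bound give $\mathbb E_0\|\mathsf X\|_{\rm op}^2\le CL\log n$.

Choose a unit vector $v=v(\Pi_i)$ attaining $a(\nu)$. The noise in $\tilde x$ contributes conditional variance at most one to $\langle v,\tilde x\rangle$. Cauchy–Schwarz and (8) give

$$\begin{aligned}\mathbb E_Qa(\nu)&\le1+\frac1L\sum_\ell\mathbb E_0\big[F_i^\ell\,|\langle v,x^\ell\rangle|\big]\\&\le1+K\big(\mathbb E_0|\mathsf Xv|^2/L\big)^{1/2}\le1+CK\sqrt{\log n}.\end{aligned}\tag{11}$$

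The last step uses the operator norm, so $v$ may depend on the signs.

*Conclusion.* On the event in (10), bound the relative entropy in (9) by $L$. Off that event, apply Lemma 4, followed by Jensen's inequality and (11). Summation over the blocks gives

$$D_W\le\frac{(2+CK\sqrt{\log n})^{1/2}}{\kappa^{1/4}}\,W\big(e^{C\rho^2\kappa}-1\big)+\frac{2K}{n}\le C\Big(\frac{\log n}{\sigma}\Big)^{1/4}e^{C\rho^2\sigma W}.$$

The last step uses $W(e^x-1)\le e^{Wx}$ and $\sigma\le2n$. Pinsker's inequality and $W\le2n/L$ prove (6) for the modified machine. Removing the modification costs at most $2/n$, which the constant absorbs. □

*Proof of Theorem 2(b).* Put $L=\lceil\Gamma\psi_n^{1/(2\gamma)}\rceil$ for a constant $\Gamma\ge1$ chosen below. Let $\Lambda_n=\{L+1,\dots,2L\}$ if $2L\le n$, and let $\Lambda_n=\{n\}$ otherwise. Let $Q_n$ be the uniform mixture over $\Lambda_n$. Write $\delta_n$ for the distance between the laws of $(M_n,U)$ under $Q_n$ and $P_0$.

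If $\Lambda_n=\{n\}$, the records have the same law and $\delta_n=0$. In the other case, $\psi_n<n^{2\gamma}$, so $\psi_n$ equals the second or third term of (4). Apply Proposition 5 with $\rho=2b_L$ and $S=S_n$.

For large $n$, each term of (4) is at least $(n/\log n)^{2\gamma/(1+2\gamma)}$. With $\varepsilon'=\min\{\varepsilon,1/(2+2\gamma)\}$, it follows that $n^{\varepsilon'}\le\sigma\le2\min\{S_n,L\}$ for large $n$. Whichever of the two terms equals $\psi_n$,

$$\frac{\rho^2\sigma n}{L}\le\min\Big\{\frac{n}{L^{2\gamma}},\frac{nS_n}{L^{1+2\gamma}}\Big\}\le\Gamma^{-2\gamma}\log n.$$

Choose $\Gamma$ so that the exponential in (6) is at most $n^{\varepsilon'/16}$. Then $\delta_n\to0$.

The remaining step is the transfer argument of Mesawi (2026, Proposition 9), applied to states. Put

$$\bar H_n=\Big\lceil128\,(2L)^{2\gamma}\log\frac4{1-\tau}\Big\rceil,\qquad E_n=\Big\{H_n\ge\bar H_n,\ d_0(X_{1:n},\bar H_n)\le\frac{1-\tau}2\Big\}.$$

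The law $P_{0,h,H}$ does not depend on $h$, so $(M_n,U)$ determines $E_n$. Every $\ell\in\Lambda_n$ satisfies $\ell\le\min\{n,2L\}$. On $E_n$, inequality (2) therefore gives

$$d_\ell(X_{1:n},H_n)\ge\frac{3+\tau}4-\frac{1-\tau}2>\tau.$$

Fixed-date safety implies $Q_n(E_n)\le\alpha$, and so $P_0(E_n)\le\alpha+\delta_n$. Strong merging makes the second condition in $E_n$ hold with $P_0$-probability tending to one. Since $\bar H_n=O(\psi_n)$, this proves (b). □

### 3.2 Sufficiency: block majorities and successive deletion

Replacing each group of $k$ signs by its majority shortens a lag by a factor $k$ and preserves a constant fraction of its correlation. This one step reduces both the stored past and the number of hypotheses. Successive deletion then lets the remaining hypotheses share a smaller number of counters.

**Proposition 6 (Screening).** *Let $L,m,G\ge1$ and $p\ge9$ be integers with $\max\{L,m,p\}\le2^G$. Let $\beta>0$ satisfy $m\beta^2\ge432$. There is a deterministic test that can start at any date, uses at most $C(p+G)$ bits, and reads at most*

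$$C(1+L/p)(p+Gm)\tag{12}$$

*consecutive observations. It fails with $P_0$-probability at most $CG^2e^{-\sqrt G}$. If $1\le\ell\le L$ and $b_\ell\ge\beta$, it passes with $P_\ell$-probability at most $C(b_\ell^{-2}+G)/m$.*

*Proof.* Run the following procedure at scales $k=1,3,9,\dots$, ending with the first scale for which $pk\ge L$.

At scale $k$, cut the incoming dates into consecutive cells $I_a$ of length $k$. Let $y_a$ be the majority sign of cell $a$. Keep the latest $p$ majorities, using the first $p$ cells only to fill this register. Initially all offsets $u=1,\dots,p$ are *live*.

Put $q=\lceil p/G\rceil$ and $r_*=\lceil\log_2G\rceil$. Round $r=0,\dots,r_*$ consists of $B_r=\lceil G4^{-r}\rceil$ slots, each of $2^rm$ cells. At the start of a slot, select the $q$ smallest live offsets not yet examined in this round, or all of them if fewer remain. At its end, delete a selected offset $u$ if

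$$\sum_{a\text{ in the slot}}y_ay_{a-u}<2^rm\beta/6.$$

The test passes if every scale ends with no live offset.

*Resources.* The register and the offset flags take $O(p)$ bits. The $q$ counters and the running cell sum take $O(G)$ bits each. The total is $O(p+G)$. One scale uses at most $p+\sum_rB_r2^rm\le p+6Gm$ cells. The scales sum to at most $\frac32(1+3L/p)$, which proves (12).

*Independence.* Under $P_0$, condition on the past at the start of a slot. For each selected offset, the products in that slot are independent fair signs. By Hoeffding's inequality, the offset survives with probability at most $\epsilon_r=e^{-6\cdot2^r}$.

Let $\phi\in[0,1]$ be the number of selected offsets that survive the slot, divided by $q$. Convexity gives $\mathbb E_0[\epsilon_r^{-\phi}\mid\text{past}]\le2$. The probability that more than $qB_{r+1}$ examined offsets survive round $r$ is therefore at most

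$$2^{B_r}\epsilon_r^{B_{r+1}}\le(16\epsilon_r)^{B_{r+1}}\le e^{-3\cdot2^rB_{r+1}}\le e^{-\sqrt G}.$$

Here $B_r\le4B_{r+1}$ and $2^rB_{r+1}\ge\max\{2^r,G2^{-r-2}\}\ge\sqrt G/2$.

Since $qB_0\ge p$, outside these events every live offset is examined in every round. Some examined offset survives the last round with probability at most $p\epsilon_{r_*}\le2^Ge^{-6G}$. There are $O(G)$ scales and $O(G)$ rounds per scale. A union bound proves the claim under $P_0$.

*The signal at a true lag.* Fix $\ell\le L$ with $b=b_\ell\ge\beta$, and put $\rho=2b$. Consider the first scale $k$ with $\ell\le pk$, and let $u\le p$ be the integer nearest to $\ell/k$. Let $\zeta_a$ be the conditional $P_\ell$-mean of $y_ay_{a-u}$ given all signs before cell $a$. I claim that

$$\mathbb E_\ell\zeta_a\ge b/3,\qquad\sum_{a'}|\operatorname{Cov}_\ell(\zeta_a,\zeta_{a'})|\le20b^2.\tag{13}$$

For $k=1$, the variable $\zeta_a$ equals $2b$. For $k>1$, minimality gives $\ell>pk/3\ge3k$, and

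$$\zeta_a=\operatorname{Maj}(s_{I_{a-u}})\,(T_\rho\operatorname{Maj})(s_{I_a-\ell}).$$

The two intervals share more than $k/2$ dates. Their union $V_a$ is an interval shorter than $3k/2$, so its signs are uniform.

The Fourier coefficient of majority on a set $A$ depends only on $|A|$. Call it $\lambda_{|A|}$. Then $\lambda_0=0$ and $\lambda_1=\mathbb E|x_1+\dots+x_k|/k$. Hölder's inequality with the second and fourth moments gives $\lambda_1^2\ge1/(3k)$. Thus

$$\mathbb E_\ell\zeta_a=\sum_{A\subseteq I_{a-u}\cap(I_a-\ell)}\rho^{|A|}\lambda_{|A|}^2\ge\frac\rho6,\qquad\mathbb E_\ell\zeta_a^2=\|T_\rho\operatorname{Maj}\|_2^2\le\rho^2.$$

Dates in $V_a$ and $V_{a'}$ share a residue chain only if they differ by $j\ell$ for an integer $j$ with $|(a'-a)k-j\ell|<3k/2$. Fix $a$. At most one $j$ qualifies for each $a'$, and each $j$ qualifies for at most three values of $a'$. If none qualifies, $\zeta_a$ and $\zeta_{a'}$ are independent.

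If $j$ qualifies, take $A\subseteq V_a$ and $A'\subseteq V_{a'}$. The product of their two sign monomials has mean $\rho^{|j||A|}$ when $A'=A+j\ell$, and mean zero otherwise. Fourier expansion and Cauchy–Schwarz bound the covariance in absolute value by $\rho^{|j|+2}$. Since $3\rho^2\sum_{j\in\mathbb Z}\rho^{|j|}\le5\rho^2$, this proves (13).

*Survival.* By (13) and Chebyshev's inequality, a fixed slot of round $r$ has $\sum\zeta_a<2^rmb/4$ with probability at most $2880/(2^rm)$. The union over all slots at this scale has probability at most $CG/m$.

In round $r$, offset $u$ is examined in at most one slot, and this choice is made before the slot begins. The sum of $y_ay_{a-u}-\zeta_a$ over that slot is therefore a martingale transform with second moment at most $2^rm$. It falls below $-2^rmb/12$ with probability at most $144/(2^rmb^2)$. These probabilities sum to at most $288/(mb^2)$.

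Outside the two kinds of events, every examined sum for $u$ is at least $2^rmb/6$. The offset stays live, and the test fails. □

*Proof of Theorem 2(a).* Epoch $j$ consists of the dates $N<t\le2N$, where $N=2^j$. Before a large epoch $j_0$, the machine stores nothing, forecasts fair bits, and abstains. From epoch $j_0$ on, it runs a screen and computes a guess $g_j$ in parallel. Set $g_j=0$ for $j<j_0$.

*The screen.* Use Proposition 6 with

$$G=j,\quad m_j=\lfloor c_1\psi_N\rfloor,\quad\beta_j=\sqrt{\Gamma/m_j},\quad L_j=\max\{\ell:b_\ell\ge\beta_j\},\quad p_j=\min\{L_j,\lfloor c_2S_N\rfloor\}.$$

The constants are chosen in the order $c_2$, $c_1\le1$, $\Gamma\ge432$, $j_0$. Since $L_j\le m_j^{1/(2\gamma)}$, the three terms of (4) give, respectively,

$$L_j\le c_1^{1/(2\gamma)}N,\qquad jm_j\le2c_1N,\qquad jm_jL_j/S_N\le2c_1N.$$

The hypotheses of the proposition hold for large $j$. For small $c_1$, the length (12) is at most $N$, so the screen fits in its epoch. Under $P_0$, its failure probabilities are summable in $j$.

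Because $S_n$ is nondecreasing, $m_{j+1}/m_j$ eventually exceeds a constant greater than one that depends only on $\gamma$. Also $m_jb_\ell^2\ge\Gamma$ whenever $\ell\le L_j$. Hence, for every $\ell\ge1$,

$$P_\ell\{\text{some screen with }L_j\ge\ell\text{ passes}\}\le\frac{C_\gamma}{\Gamma}+C\sum_{j\ge j_0}\frac j{m_j}\le\frac\alpha2,\tag{14}$$

once $\Gamma$ and $j_0$ are large.

*The guess.* During epoch $j$, keep the latest $j$ signs. Take consecutive segments $0,1,\dots,j$ of length $\lfloor N/(j+1)\rfloor$. In segment $i\ge1$, compute $Y_i=\sum s_ts_{t-i}$. Let $g_j$ be the least $i$ with $Y_i\ge N^{2/3}$, or zero if there is none.

The mean $\mathbb E_\ell Y_i$ vanishes if $\ell=0$ or $i<\ell$. For large $j$, the mean $\mathbb E_\ell Y_\ell=2b_\ell\lfloor N/(j+1)\rfloor$ is at least $2N^{2/3}$ for all $1\le\ell\le j$. By (3), outside an event of $P_\ell$-probability at most $2je^{-N^{1/3}/30}$, the guess equals $\ell$ if $\ell\le j$ and zero otherwise. Thus $g_j=\ell$ eventually almost surely under every $P_\ell$, including $P_0$. For large $j_0$,

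$$P_\ell\{g_j\notin\{0,\ell\}\text{ for some }j\}\le\alpha/2\qquad(\ell\ge0).\tag{15}$$

*The outputs.* Throughout epoch $j$, forecast with the kernel of $P_{g_{j-2}}$. The stored signs suffice for this. For $2^j\le n<2^{j+1}$ with $j>j_0$, set

$$H_n=\begin{cases}n,&g_{j-2}=g_{j-1}\ge1,\\ \lfloor\tau^2/(2\beta_{j-1}^2)\rfloor,&g_{j-2}=g_{j-1}=0\text{ and screen }j-1\text{ passed},\\ 0,&\text{otherwise.}\end{cases}$$

The whole state has $O(p_j+j)$ bits in epoch $j$. It fits the budget when $c_2$ is small and $S_N\ge C_0\log N$.

*Safety.* Always $H_n\le n$, so an approved block lies in epochs $j$ and $j+1$. The guesses governing both epochs are already known and equal. Therefore $R_{h,H_n}=P_{g_{j-1},h,H_n}$ at every approval.

Work under $P_\ell$, outside the events in (14) and (15). An approval of the first kind is exact. An approval of the second kind is exact if $\ell=0$. If $\ell\ge1$, it implies $\ell>L_{j-1}$, so (1) bounds its error by $\sqrt{2H_n}\,\beta_{j-1}\le\tau$. This proves simultaneous safety.

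*Growth and merging.* Under $P_0$, the Borel–Cantelli lemma shows that the second case eventually applies at every date. Its horizon has order $\psi_{2^{j-1}}$, which is the order of $\psi_n$ because $S_{2n}=O(S_n)$. Under $P_\ell$ with $\ell\ge1$, the first case eventually applies at every date.

Finally, fix $\ell\ge0$, and let $\mathcal E_j$ be the event that $g_{j'}\ne\ell$ for some $j'\ge j$. The laws $R$ and $P_\ell$ use the same kernels until a wrong guess is used. For $n\ge2^{j+2}$, this gives

$$\sup_Hd_\ell(X_{1:n},H)\le P_\ell(\mathcal E_j\mid X_{1:n}).$$

By Lévy's theorem, the right side tends to the indicator of $\mathcal E_j$. Almost surely that indicator is zero for some $j$. This proves strong merging. □

**Remark 7 (A supplied predictor).** The machine can also certify any supplied predictor $R'$ that merges strongly under $P_0$. Run it at tolerance $\tau/2$, and pass on an approval only if $d_{\rm TV}(R'_{h,H_n},R_{h,H_n})\le\tau/2$. The triangle inequality gives safety. Under $P_0$, the comparison eventually always succeeds, so the order $\psi_n$ is retained. Part (b) does require the forecast to come from the limited state.

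## 4 Testing for an unknown lag

Propositions 5 and 6 assume no decay of the biases. They also settle the underlying detection problem.

**Corollary 8.** *Fix $0<\varepsilon<1$. Let $L$ be sufficiently large, let $S\ge L^\varepsilon$, and let $b_1=\dots=b_L=b\in[L^{-1/\varepsilon},1/8]$. Consider one-pass tests with $S$ bits that distinguish $P_0$ from $\{P_1,\dots,P_L\}$ with error probability at most $1/3$ under each law. The least sufficient number of observations has order*

$$L+\Big(1+\frac LS\Big)\frac{\log L}{b^2},\tag{16}$$

*with constants depending only on $\varepsilon$.*

*Proof.* For the upper bound, apply Proposition 6 with $\beta=b$. Take $G$ a large multiple of $\log L$, $m$ a large multiple of $b^{-2}+G$, and $p$ a small multiple of $\min\{S,L\}$. Since $(1+L/S)G^2=O(L)$, the length (12) is at most a constant times (16).

Conversely, a test needs $n>L$ observations to separate $P_L$ from $P_0$. We may assume that $n$ is at most (16), so $\log n=O(\log L)$. Apply Proposition 5 with $\lfloor L/2\rfloor$ in place of $L$. Then $\sigma$ has order $\min\{S,L\}\ge L^\varepsilon$. The bound (6) must be at least $1/3$, which forces $b^2\min\{S,L\}\,n/L\ge c_\varepsilon\log L$. Together with $n>L$, this gives (16). □

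## 5 Related tasks and limits

The family, the safety criteria, and the first two terms of (4) are due to Mesawi (2026). That paper obtains its logarithm from a cycle expansion for the likelihood of the complete record. The expansion cannot give the third term, because the complete record may identify a lag that the state has missed.

Feng and Meng (2026) track the number of ones in a window under one known lag. They determine the order of the required memory and attain it with a queue of block counts. The register in Proposition 6 is a one-bit relative of that queue. Their task involves no choice among laws and no approval.

Hadar et al. (2019) show that $S$ communicated bits give relative entropy $O(\rho^2S)$ between aligned $\rho$-correlated strings and independent ones. Estimate (8) is a hypercontractive form of this principle. Used for one lag, it yields the scale $L/(Sb^2)$. The further factor $\log L$ in (16) comes from the mixture over lags and Lemma 4.

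Dagan and Shamir (2018) consider independent samples from one of $k$ parity-biased laws. For polynomially small bias $\rho$, they bound samples times memory below by a constant times $k/(\rho^2\log k)$. The preprint arXiv:2612.42591 gives relative-entropy bounds for streaming testers from likelihood moments of independent batches. Here the dependence between blocks is the signal, and (16) has no logarithmic gap.

Weiss and Lancho (2026) give a compression and detection scheme for two sensors with an unknown delay. Hassanieh et al. (2012) pool many shifts in one statistic to reduce running time. Neither task limits a recursively updated state. The deletion schedule in Proposition 6 follows the elimination idea of Even-Dar et al. (2006).

**Open problems.** Three questions are not settled here. First, for $C_0\log n\le S_n=n^{o(1)}$, Theorem 2 determines only the exponent $2\gamma/(1+2\gamma)$, by applying (b) to the larger budgets $n^\varepsilon$. The exact order in this range is open, as is the behavior below logarithmic memory. Second, the constants $c_*$ and $C_*$ are far apart. Third, the converse does not cover a certifier with limited memory that is paired with a forecaster of unlimited memory.

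## A A reusable noise inequality

This appendix proves Lemma 4. The moment step uses the differential inequality of Aida and Stroock (1994). Iterating it over derivatives follows Adamczak and Wolff (2015), and the role of the injective norm is familiar from Latała (2006). The argument below keeps all losses exponential in the degree, which the application needs. Bounds on elementary symmetric polynomials like (20) appear in Gopalan and Yehudayoff (2020).

*Proof of Lemma 4.* The first inequality follows from $\log t\le t-1$. Put $\delta=\sqrt{1+a(\nu)}\,\kappa^{-1/4}$. Fix $1\le k\le\kappa$. Let $\Phi$ be the degree-$k$ Fourier part of $f$, extended multilinearly to $\mathbb R^L$, and put $w_k=\|\Phi\|_2$. The main claim is

$$w_k^2\le\delta\,(C\kappa/k)^k.\tag{17}$$

Assume $\Phi\ne0$. Put $q=2\kappa/k\ge2$ and $\eta=\max_{|v|=1}|\Phi(v)|$. Interpolation between $\|f\|_1=1$ and $\|f\|_2\le e^\kappa$ gives $\|f\|_{q/(q-1)}\le e^k$. Hölder's inequality then gives, for every function $\phi$,

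$$\mathbb E_\nu|\phi|\le e^k\|\phi\|_q.\tag{18}$$

*Gaussian moments.* Let $\xi$ be a standard Gaussian vector. The conditional mean of $\Phi(\xi)$ given its sign vector $x$ is $(2/\pi)^{k/2}\Phi(x)$. By (18) and Jensen's inequality,

$$w_k^2=\mathbb E_\nu\Phi\le C^k\|\Phi(\xi)\|_q.$$

Norms in the rest of this step are Gaussian. Set $N_0=|\Phi|$. For $j\ge1$, let $N_j(\xi)$ be the maximum of $|D^j\Phi(\xi)[v_1,\dots,v_j]|$ over unit vectors. These functions are locally Lipschitz, grow at most polynomially, and satisfy $|\nabla N_j|\le N_{j+1}$ almost everywhere. The function $N_k$ is constant.

The Gaussian logarithmic Sobolev inequality states that $\operatorname{Ent}(u^2)\le2\mathbb E|\nabla u|^2$ (Gross, 1975). Apply it to $N_j^{r/2}$ and use Hölder's inequality. For $r\ge2$,

$$\frac d{dr}\|N_j\|_r^2=\frac2{r^2}\|N_j\|_r^{2-r}\operatorname{Ent}(N_j^r)\le\|N_{j+1}\|_r^2.$$

Repeated integration from $2$ to $q$ gives

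$$\|\Phi(\xi)\|_q^2\le\sum_{j=0}^k\frac{q^j}{j!}\|N_j\|_2^2.$$

For $j<k$, the Hilbert–Schmidt norm gives $\|N_j\|_2^2\le k!\,w_k^2/(k-j)!$. For $j=k$, polarization with independent fair signs $\epsilon_i$ gives

$$D^k\Phi[v_1,\dots,v_k]=\mathbb E\Big[\epsilon_1\cdots\epsilon_k\,\Phi\Big(\sum_i\epsilon_iv_i\Big)\Big],$$

so $N_k\le k^k\eta$. Since $k!\ge(k/e)^k$,

$$\|\Phi(\xi)\|_q^2\le2^kq^{k-1}w_k^2+(2e\kappa)^k\eta^2.$$

Solving the resulting quadratic inequality for $w_k^2$ yields

$$w_k^2\le C^k\big(q^{k-1}+\kappa^{k/2}\eta\big).\tag{19}$$

*Projections.* Fix a unit vector $v$. Then $\Phi(v)=\mathbb E_\nu e_k$, where $e_k$ is the coefficient of $z^k$ in $\prod_t(1+zv_tx_t)$. For real $c$ and complex $z$, we have $|1+zc|^2\le\exp(2c\operatorname{Re}z+c^2|z|^2)$. The product therefore has modulus at most $\exp(|z||\langle v,x\rangle|+|z|^2/2)$.

Put $Y=|\langle v,x\rangle|+\sqrt k$. Cauchy's estimate on the circle $|z|=k/Y$ gives

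$$|e_k|\le(eY/k)^k.\tag{20}$$

Khintchine's inequality $\|\langle v,x\rangle\|_r\le\sqrt r$ gives $\|Y\|_{4\kappa}\le3\sqrt\kappa$. Since $(2k-1)q\le4\kappa$, inequality (18) gives $\mathbb E_\nu Y^{2k-1}\le e^k(3\sqrt\kappa)^{2k-1}$. Also $\mathbb E_\nu Y\le\sqrt k\,(1+a(\nu))$. By Cauchy–Schwarz,

$$\mathbb E_\nu Y^k\le(\mathbb E_\nu Y)^{1/2}(\mathbb E_\nu Y^{2k-1})^{1/2}\le C^k\kappa^{k/2}\delta.$$

With (20), this shows that $\kappa^{k/2}\eta\le\delta(C\kappa/k)^k$. Since $\delta\ge1/\kappa$, also $q^{k-1}\le\delta(4\kappa/k)^k$. Substitution in (19) proves (17).

*Summation.* We have $\|T_\rho f\|_2^2-1=\sum_{k\ge1}\rho^{2k}w_k^2$. By (17) and $k!\le k^k$, the degrees $k\le\kappa$ contribute at most $\delta(e^{C\rho^2\kappa}-1)$. The higher degrees contribute at most $\rho^{2\kappa+2}e^{2\kappa}\le\rho^2\le\delta\rho^2\kappa$. Increasing $C$ by one absorbs this term. □
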